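# A Short Proof of the Trial Bound for Labeled RTDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled RTDP (LRTDP) is a heuristic-search algorithm for finite stochastic shortest-path problems with positive costs. Its main guarantee, due to Bonet and Geffner, assumes that the goal is reachable from every state and that the heuristic $h$ is admissible and monotonic. It bounds the number of trials needed to reach residual $\epsilon$ by $\Delta/\epsilon$, where $\Delta=\sum_s (V^*(s)-h(s))$. We give a short, self-contained proof under the same assumptions. The asymptotic theory of RTDP is replaced by a one-step inequality: the value of the current state, plus twice the total error of the value function, falls in expectation by at least the cost of the step. This shows that trials end with probability one and also bounds their expected length. The published bound needs a rounding correction for the last trial. We prove the bound $\max\{1,\lceil\Delta/\epsilon\rceil\}$ and show that it is attained for every $\Delta$ and $\epsilon$.

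## Introduction

RTDP solves stochastic shortest-path problems by simulating the greedy policy repeatedly and updating the states it meets (Barto, Bradtke, & Singh 1995). LRTDP adds a procedure that labels a state as solved once the residuals of all states greedily reachable from it are at most $\epsilon$ (Bonet & Geffner 2003b). The main theorem about LRTDP, Theorem 7 of that paper, assumes a goal reachable from every state and an admissible, monotonic heuristic $h$. It says that the problem is solved within $\Delta/\epsilon$ trials, where $\Delta$ is the total amount by which $h$ underestimates the optimal costs.

A proof must show that each trial ends, that there are few trials, and that the labels are correct. Bonet and Geffner state their theorems without proofs, but they indicate a route. The count comes from the increase in values caused by a failed labeling attempt, an idea also behind their Find-and-Revise schema (Bonet & Geffner 2003a). Termination of trials is inherited from the theory of RTDP (Barto, Bradtke, & Singh 1995; Bertsekas & Tsitsiklis 1996). This is the only substantial step. The arguments we know for it consider an infinite trial and isolate the states and actions that occur infinitely often. They show that these almost surely form a closed submodel, and then analyze the limit of the updates on it.

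In this paper we keep the counting idea, which is already short, and replace the termination argument by a calculation about a single step. The proof needs no recurrent submodel, limiting value function, or convergence theorem for value iteration. From the Bellman equation it needs only one inequality, which we prove. Termination and the count then both follow from one quantity, the total error of the current value function. We know of no earlier complete proof of the theorem, so our point of comparison is the route just described.

The potential we use has a deterministic ancestor. Ishida and Korf (1991), extending the work of Korf (1990), prove that moving target search terminates by tracking the total heuristic error plus the current heuristic value. We take expectations and double the error term to allow for self-loops. Deducing termination from an expected decrease is the method of Foster (1953), which Hansson and Wahlberg (2026) apply to fixed, approximately greedy policies. Efroni et al. (2019) charge the regret of finite-horizon RTDP to its value updates, and Leclère (2026) extends that accounting, including to a discounted variant of RTDP. In those two analyses the policy is fixed during a trial, and termination is built into the model. Here the policy can change at every step, and termination has to be proved.

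The printed theorem needs one correction. Read literally, the bound $\Delta/\epsilon$ is false: for $h=V^*$ it allows no trial, although one is needed. It does hold for the number of trials before the last. We prove the bound $\max\{1,\lceil\Delta/\epsilon\rceil\}$ on all trials and show that no smaller function of $\Delta$ and $\epsilon$ is valid.

We begin with the model, value updates, and the length of a trial. We then turn to the labeling procedure and the main theorem, and finish with the example that attains the bound.

## Preliminaries

### Stochastic Shortest-Path Models

A model consists of:

- M1. a finite set $S$ of fully observable states, with initial state $s_0$;
- M2. a nonempty set $G\subseteq S$ of goal states, which are absorbing and cost-free;
- M3. a finite, nonempty set of actions $A(s)$ for each state $s$;
- M4. transition probabilities $P_a(s'|s)$;
- M5. costs $c(a,s)>0$ for $s\notin G$.

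We take $s_0\notin G$, since otherwise there is nothing to solve, and write $c_{\min}$ for the least cost in M5. Throughout we assume:

**A.** *From each state, some sequence of positive-probability transitions leads to $G$.*

A policy $\pi$ chooses an action in each state. Its expected total cost from $s$ is $V^\pi(s)\in[0,\infty]$, and the optimal cost is $V^*(s)=\min_\pi V^\pi(s)$.

### Dynamic Programming

A *value function* is a map $V:S\to\mathbb R$ that vanishes on $G$. Put

$$Q_V(s,a)=c(a,s)+\sum_{s'}P_a(s'|s)\,V(s'),\qquad TV(s)=\min_{a\in A(s)}Q_V(s,a).$$

Inequalities between functions are pointwise. If $V\le W$, then $Q_V\le Q_W$ and $TV\le TW$.

As in Bonet and Geffner (2003b), the *greedy action* $\pi_V(s)$ is the first minimizer of $Q_V(s,\cdot)$ in a fixed order on actions. The *greedy successors* of $s$ are the states to which this action leads with positive probability. The *residual* of $s$ is $R_V(s)=|TV(s)-V(s)|$, and to *update* $s$ is to replace $V(s)$ by $TV(s)$. We call $V$ *admissible* if $V\le V^*$ and *monotonic* if $V\le TV$.

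**Definition 1.** *$V$ solves the model, relative to $\epsilon>0$, if $R_V(s)\le\epsilon$ for $s_0$ and for every state reachable from $s_0$ under $\pi_V$.*

The *total error* of $V$ is

$$D(V)=\sum_{s\in S}\bigl(V^*(s)-V(s)\bigr).$$

It is nonnegative when $V$ is admissible. The following facts are standard (Bertsekas 1995), and we include their proofs.

**Theorem 1.** *Under assumption A:*

*(a) $V^*$ is finite and $TV^*\le V^*$.*

*(b) If $V$ is admissible and monotonic, updating a state $s$ preserves both properties. The update raises $V(s)$ by $R_V(s)$, and so lowers $D$ by $R_V(s)$.*

*Proof.* (a) In each non-goal state, choose the first action of a shortest positive-probability path to $G$. Let $p$ be the least positive transition probability. From any state, this policy reaches $G$ within $|S|$ steps with probability at least $p^{|S|}$, so its expected cost is finite. Next, if $\pi$ attains $V^*(s)$, then

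$$V^*(s)=Q_{V^\pi}(s,\pi(s))\ge Q_{V^*}(s,\pi(s))\ge TV^*(s).$$

(b) The updated function $V'$ satisfies $V\le V'\le TV$. Hence $V'\le TV\le TV'$ and $V'\le TV\le TV^*\le V^*$. The increase at $s$ is $TV(s)-V(s)=R_V(s)$. ∎

### Real-Time Dynamic Programming

A *step* at a non-goal state $s$ selects $a=\pi_V(s)$, updates $s$, and moves to a state drawn from $P_a(\cdot|s)$. A *simulation* takes steps from $s_0$ until it enters a given set of states containing $G$. The next result replaces the asymptotic theory of RTDP.

**Theorem 2.** *Under assumption A, a simulation started with an admissible and monotonic $V$ takes at most $(V^*(s_0)+2D(V))/c_{\min}$ steps in expectation. In particular, it ends with probability one.*

*Proof.* By Theorem 1, the value function stays between its initial value and $V^*$. For the current function $V$ and current state $s$, define the potential

$$\Phi=V(s)+2D(V).$$

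It is bounded, and $\Phi\ge V(s)+D(V)\ge V^*(s)\ge0$.

Consider one step, with greedy action $a$ and residual $r$. Before the update, the mean value of the next state is $TV(s)-c(a,s)=V(s)+r-c(a,s)$. The update raises this mean by at most $r$, and lowers $2D$ by exactly $2r$. Given the past, the new potential $\Phi'$ therefore satisfies

$$\mathbb E\,\Phi'\ \le\ \bigl(V(s)+2r-c(a,s)\bigr)+\bigl(2D(V)-2r\bigr)\ =\ \Phi-c(a,s).\tag{1}$$

Let $\tau$ be the number of steps, and let $\Phi_n$ be the potential after $\min(n,\tau)$ steps. By (1), $c_{\min}\Pr(\tau>n)\le\mathbb E\,\Phi_n-\mathbb E\,\Phi_{n+1}$. Summing over $n\geq 0$ gives $c_{\min}\,\mathbb E\,\tau\le\Phi_0$, and admissibility bounds $\Phi_0$ as claimed. ∎

The qualification "with probability one" cannot be dropped, since a self-loop of probability $1/2$ can be drawn forever.

## Labeled RTDP

Algorithms 1 and 2 restate the procedures of Bonet and Geffner (2003b). A *trial* is a simulation that stops at a solved state, followed by attempts to label the visited states in reverse order.

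```
CHECKSOLVED(s, ε)
    rv := true;  open, closed := empty stacks
    if s is unsolved then push s on open
    while open is not empty do
        x := pop(open);  push x on closed
        if R_V(x) > ε then rv := false
        else push on open each greedy successor of x
             that is unsolved and in neither stack
    if rv then label all states in closed as solved
    else update all states in closed, last in first out
    return rv
```
*Algorithm 1: The labeling procedure.*

```
LRTDP(s0, ε)
    V := h;  label the goal states as solved
    while s0 is unsolved do                    // one trial
        s := s0;  visited := empty stack
        while s is unsolved do                 // one step
            push s on visited
            a := π_V(s);  update s
            s := a state drawn from P_a(·|s)
        while visited is not empty do
            if not CHECKSOLVED(pop(visited), ε) then break
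```
*Algorithm 2: LRTDP.*

Every call to CHECKSOLVED returns, because a state enters `open` at most once. We say that the call *fails* if it returns false. If $h$ is admissible and monotonic, Theorem 1 shows that $V$ keeps these properties and never decreases during the run.

**Theorem 3.** *Under assumption A, with $h$ admissible and monotonic, the following hold throughout a run of LRTDP:*

*(a) A failed call lowers $D$ by more than $\epsilon$.*

*(b) Every solved state has residual at most $\epsilon$, and its greedy successors are solved.*

*Proof.* (a) Let $V$ be the value function at the start of the call. Some $x$ in `closed` has $TV(x)>V(x)+\epsilon$. When $x$ is updated, the current function is some $W\ge V$, so $x$ receives the value $TW(x)\ge TV(x)>V(x)+\epsilon$. No value decreases.

(b) The claim holds initially, when only goals are solved. A successful call preserves it: each newly labeled state passed the residual test, and each of its greedy successors was already solved or is labeled with it.

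Updates preserve the claim as well. Only unsolved states are updated. At a solved state $s$, an update therefore changes neither $V(s)$ nor the $Q$-value of the greedy action, whose successors are all solved. The other $Q$-values cannot decrease. So the first minimizer and the residual at $s$ stay the same. ∎

The main theorem follows.

**Theorem 4.** *Suppose that assumption A holds and that $h$ is admissible and monotonic. Let $\epsilon>0$ and $\Delta=\sum_{s\in S}(V^*(s)-h(s))$. Then every run of LRTDP starts at most*

$$\max\{1,\lceil\Delta/\epsilon\rceil\}$$

*trials, and at most $\Delta/\epsilon$ of them precede the last. The algorithm halts with probability one, and when it halts, $V$ solves the model.*

*Proof.* A completed trial with no failed call ends with a successful call on $s_0$, the bottom of `visited`, and is therefore the last trial. So if trial $n\ge2$ starts, each of the previous $n-1$ trials contained a failed call. Since $D$ starts at $\Delta$, never increases, and stays nonnegative, Theorem 3(a) gives

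$$(n-1)\,\epsilon<\Delta .$$

This proves both bounds.

By Theorem 2, applied conditionally on the earlier trials, each of these boundedly many trials ends with probability one. Hence the algorithm halts with probability one. When it halts, $s_0$ is solved. By Theorem 3(b), every state reachable from $s_0$ under $\pi_V$ is then solved and has residual at most $\epsilon$. ∎

Theorem 2 also bounds the expected number of steps in each trial by $(V^*(s_0)+2\Delta)/c_{\min}$.

## Tightness of the Bound

The following example shows that the rounding in Theorem 4 is necessary.

**Theorem 5.** *For all $\Delta\ge0$ and $\epsilon>0$, there are a model satisfying A and an admissible, monotonic $h$ of total error $\Delta$ on which, with positive probability, LRTDP takes exactly $\max\{1,\lceil\Delta/\epsilon\rceil\}$ trials.*

*Proof.* If $\Delta\le\epsilon$, take a single action of cost $1+\Delta$ from $s_0$ to the goal, and set $h(s_0)=1$. One trial is needed.

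Otherwise let $n=\lceil\Delta/\epsilon\rceil-1\ge1$. Since $n\epsilon<\Delta$, we can choose $p\in(0,1)$ so small that

$$\delta=\frac{\Delta}{(1+p)\,n}>\epsilon .$$

The model has states $s_0$, $x$, and a goal $g$.

- The only action at $s_0$ costs $1$. It leads to $x$ with probability $p$, and to $g$ otherwise.
- At $x$, one action costs $\delta$ and stays at $x$. Another costs $n\delta$ and leads to $g$.

Thus $V^*(x)=n\delta$ and $V^*(s_0)=1+pn\delta$. The heuristic $h(s_0)=1$, $h(x)=0$ is admissible and monotonic, and its total error is $(1+p)n\delta=\Delta$.

Suppose that trial $k\le n$ starts with $V(x)=(k-1)\delta$ and moves directly from $s_0$ to $g$. Its step makes the residual of $s_0$ zero. The call on $s_0$ therefore goes on to $x$, finds residual $\delta>\epsilon$, fails, and sets $V(x)=k\delta$. By induction, with probability at least $(1-p)^n$ the first $n$ trials all leave $s_0$ unsolved. Trial $n+1=\lceil\Delta/\epsilon\rceil$ is then needed, and by Theorem 4 it is the last. ∎

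## Summary

We have proved the trial bound for LRTDP from the definitions, for finite models with positive costs, a goal reachable from every state, and an admissible, monotonic heuristic. The total error $D$ drives the argument. A simulation step lowers $V(s)+2D$ in expectation by at least its cost, so trials end. Every trial but the last lowers $D$ by more than $\epsilon$, so there are at most $\max\{1,\lceil\Delta/\epsilon\rceil\}$ trials. This is the bound of Bonet and Geffner with the last trial accounted for, and it is the best possible in terms of $\Delta$ and $\epsilon$.
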